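\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\mn}{\mathbb M_n}
\newcommand{\an}{\mathfrak A_n}
\newcommand{\un}{\mathcal U(n)}
\newcommand{\Hm}{\mathcal H^m}
\newcommand{\fu}{\mathfrak u}
\newcommand{\ft}{\mathfrak t}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the density formula for random\\
anti-commuting Hermitian pairs of even size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
J.~E.~McCarthy and H.~T.~McCarthy found the density of the skew spectrum of an
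anti-commuting pair of $2p$-by-$2p$ Hermitian matrices, drawn from Hausdorff measure
with a radial weight. We give a short, self-contained proof of their formula.
The factors of the Jacobian all come from the eigenvalues of one operator, a sum of two
double commutators, whose eigenvectors are matrices with a single non-zero Pauli block.
A count of parameters disposes of the non-generic pairs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Since the work of Wigner and Dyson, explicit joint densities of eigenvalues have been a
basic tool in random matrix theory; see \cite{meh}. One can look for such densities also
when several matrices are tied together by an algebraic relation. Commuting Hermitian
matrices were treated in \cite{mc}, and anti-commuting pairs in \cite{mm}. This note gives a
simpler proof of the main theorem of \cite{mm}.

We write $\mn$ for the complex $n$-by-$n$ matrices, regarded as a Euclidean space with inner
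product $\langle S,S'\rangle=\operatorname{Re}\tr(S^*S')$ and norm $\|\cdot\|_F$.
A pair $Z=(X,Y)$ has $\|Z\|_F^2=\|X\|_F^2+\|Y\|_F^2$. Throughout, $n=2p$ is even, and
\[
\an \ :=\ \{(X,Y)\in\mn^2 :\ X=X^*,\ Y=Y^*,\ XY+YX=0\}.
\]
Let $dZ$ be Hausdorff measure on $\an$ in the dimension of $\an$. This dimension will turn
out to be $m:=n^2+p$.

\begin{definition}
Let $w:[0,\infty)\to[0,\infty)$ be a Borel function with $\int_{\an}w(\|Z\|_F)\,dZ=1$.
A random anti-commuting pair with weight $w$ is a random element of $\an$ whose law is
$w(\|Z\|_F)\,dZ$.
\end{definition}

For $x,y\in\R^p$, put
\[
\sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\tau=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
A_x=\bigoplus_{j=1}^p x_j\sigma,\qquad B_y=\bigoplus_{j=1}^p y_j\tau .
\]
We shall see that almost every $(X,Y)\in\an$ is unitarily equivalent to a pair
$(A_x,B_y)$ with all $x_j,y_j$ in $\R_+:=(0,\infty)$. The $p$ points $(x_j,y_j)$ form its
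\emph{skew spectrum}. They are determined up to order, because the joint eigenvalues of
$(X^2,Y^2)$ are the points $(x_j^2,y_j^2)$, each taken twice.

\begin{theorem}[McCarthy and McCarthy {\cite[Theorems 1.2 and 4.1]{mm}}]
\label{thm:main}
Let $n=2p$, and let $Z\in\an$ be a random anti-commuting pair with weight $w$. Listed in a
uniformly random order, the skew spectrum of $Z$ has density
\begin{equation}
\label{eq:rho}
\rho_n(x,y)\ =\ C_n\, w\Big(\sqrt{2|x|^2+2|y|^2}\Big)\,D(x,y)
\end{equation}
on $\R_+^{2p}$, where $C_n$ depends only on $n$, and
\begin{equation}
\label{eq:D}
D(x,y)\ :=\ \prod_{j=1}^p x_jy_j\sqrt{x_j^2+y_j^2}\
\prod_{1\le j<k\le p}\ \prod_{\eps,\delta=\pm1}
\big[(x_j-\eps x_k)^2+(y_j-\delta y_k)^2\big].
\end{equation}
\end{theorem}

The argument of $w$ in \eqref{eq:rho} is $\|Z\|_F$.

The only earlier proof that we know is the one in \cite{mm}. It identifies the generic pairs
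by appeal to Chen and Wang's description \cite{cw} of the irreducible components of the
complex anti-commuting variety, and to a Hermitian analogue of their dimension count. It then
parametrizes these pairs, uses ten commutator identities to write the derivative in blocks
of sizes $6$-by-$5$ and $16$-by-$8$, and evaluates and factors the Gram determinants of the
blocks.

We keep the parametrization of \cite{mm} and replace the other two steps. In
Section~\ref{sec:gen}, the spectral theorem and a count of parameters take the place of the
algebraic geometry. In Section~\ref{sec:dens}, the single identity \eqref{eq:eig} takes the
place of the matrix calculations: it gives both kinds of factor in \eqref{eq:D} at once,
with no determinant to expand. Apart from linear algebra and elementary facts about
manifolds, we use only the area formula. Sections \ref{sec:comm} and \ref{sec:mirror} are
not needed for the proof.

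\section{The commuting case as a model}
\label{sec:comm}

For commuting Hermitian $d$-tuples with a radial weight, the joint eigenvalues
$\lambda_1,\dots,\lambda_n\in\R^d$ have density proportional to the weight times
$\prod_{j<k}|\lambda_j-\lambda_k|^2$ \cite[Theorem 3.5]{mc}. The mechanism is that of Weyl's
integration formula; general versions are in \cite{awy,mag}. The diagonal tuples meet the
unitary orbits at right angles, so the Jacobian is proportional to the volume of an orbit.
The metric on the orbit of a diagonal tuple $(X^1,\dots,X^d)$ is given by the operator
$S\mapsto\sum_r[X^r,[X^r,S]]$, and the matrix unit $E_{jk}$ is an eigenvector of this
operator with eigenvalue $|\lambda_j-\lambda_k|^2$.

When $X$ and $Y$ anti-commute, the maps $[X,\cdot\,]$ and $[Y,\cdot\,]$ need not commute.
Their squares do, however, and this is enough for the same method to work. The common
eigenvectors are built from $I,\sigma,\tau,\sigma\tau$. That this basis diagonalizes
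conjugation by $\sigma$ and by $\tau$ is a familiar property of the Pauli matrices, and more
generally of the unitary operator bases of Weyl and Schwinger \cite{sch}.

\section{Generic pairs in $\an$}
\label{sec:gen}

The following normal form is classical; see \cite{sam} for the operator theory of
anti-commuting pairs.

\begin{lemma}
\label{lem:form}
Every $(X,Y)\in\an$ is unitarily equivalent to a direct sum of $2$-by-$2$ blocks
$(s\sigma,t\tau)$ with $s,t>0$, and $1$-by-$1$ blocks $(t,0)$ or $(0,t)$ with $t\in\R$.
\end{lemma}

\begin{proof}
The orthogonal complement of a common invariant subspace is invariant, so it suffices to
split off one block from an anti-commuting Hermitian pair of any size. The kernel of $X$ is
invariant under $Y$. If it is non-zero, it contains an eigenvector of $Y$, which gives a
block $(0,t)$. Likewise, a non-zero kernel of $Y$ gives a block $(t,0)$.

If both matrices are invertible, then $YXY^{-1}=-X$, so $X$ has an eigenvalue $s>0$. Since
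$Y^2$ is positive definite and commutes with $X$, there is a unit vector $v$ with $Xv=sv$
and $Y^2v=t^2v$, where $t>0$. Then $u=Yv/t$ is a unit vector with $Xu=-su$, so $u\perp v$.
As $Yv=tu$ and $Yu=tv$, the vectors $v,u$ give the block $(s\sigma,t\tau)$.
\end{proof}

Let $\un$ be the unitary group, and $\T^p$ the subgroup of matrices
$\bigoplus_j e^{i\theta_j}I_2$. Following \cite{mm}, define
\[
G:\ \un/\T^p\times\R^{2p}\to\an,\qquad G(U\T^p,x,y)=(UA_xU^*,\,UB_yU^*).
\]
This map is smooth, and its domain has dimension $n^2-p+2p=m$. Let
\[
\Omega\ :=\ \{(x,y)\in\R_+^p\times\R_+^p:\ x_1>\dots>x_p\},
\]
and call a pair \emph{generic} if it lies in $G(\un/\T^p\times\Omega)$. We write $\Hm$ for
$m$-dimensional Hausdorff measure.

\begin{lemma}
\label{lem:gen}
The non-generic pairs in $\an$ form an $\Hm$-null set, and $G$ is injective on
$\un/\T^p\times\Omega$.
\end{lemma}

\begin{proof}
Smooth maps are locally Lipschitz, so a smooth image of a manifold of dimension less than
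$m$ is $\Hm$-null. Consider the pairs that have a normal form with $q$ blocks of size $2$.
Such a form has $n$ real parameters and $n-q$ blocks in all. It is fixed by the torus
$\T^{n-q}$ of unitaries that are scalar on each block. These pairs are therefore covered by
finitely many smooth images of $\un/\T^{n-q}\times\R^n$, one for each arrangement of the
types of block. This manifold has dimension $n^2+q$, so the pairs with $q<p$ form a null set.
If $q=p$, we can order the blocks so that $x_1\ge\dots\ge x_p$. The pair is then generic, or
else lies in the image of one of the manifolds $\un/\T^p\times\{(x,y):x_j=x_{j+1}\}$, which
have dimension $m-1$.

For injectivity, suppose that $(UA_xU^*,UB_yU^*)=(A_{x'},B_{y'})$, with $(x,y)$ and $(x',y')$
in $\Omega$. Comparing eigenvalues gives $x=x'$. So $U$ commutes with $A_x$, whose diagonal
entries are distinct, and hence $U=\operatorname{diag}(u_1,\dots,u_n)$. Then
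$y_j'=u_{2j-1}\overline{u_{2j}}\,y_j$. Since $y_j$ and $y_j'$ are positive, $y=y'$ and
$U\in\T^p$.
\end{proof}

\section{Density of the skew spectrum}
\label{sec:dens}

We use the area formula in the following form \cite[3.2.5 and 3.2.46]{fed}. If $F$ is a
smooth injective map from an $m$-dimensional Riemannian manifold $M$ to a Euclidean space,
then for every Borel function $\phi\ge0$,
\begin{equation}
\label{eq:area}
\int_{F(M)}\phi\,d\Hm\ =\ \int_M(\phi\circ F)\,J_F\ d{\vol},
\qquad J_F:=\sqrt{\det(dF^*dF)} .
\end{equation}

Let $\fu$ be the space of skew-Hermitian matrices, $\ft\subseteq\fu$ the Lie algebra of
$\T^p$, and $\ft^\perp$ its orthogonal complement in $\fu$. Give $\un/\T^p$ the
$\un$-invariant metric that equals $\langle\cdot,\cdot\rangle$ on $\ft^\perp$, the tangent
space at the identity coset.

\begin{theorem}
\label{thm:jac}
At every point $(U\T^p,x,y)$ with $(x,y)\in\Omega$, we have $J_G=16^p\,D(x,y)$.
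\end{theorem}

\begin{proof}
The group $\un$ acts isometrically on $\un/\T^p$ and on $\mn^2$, and $G$ intertwines the two
actions, so we may take $U=I$. Write $X=A_x$ and $Y=B_y$. For $S\in\ft^\perp$ and
$a,b\in\R^p$,
\[
dG(S,a,b)\ =\ ([S,X],[S,Y])+(A_a,B_b).
\]
The two summands are orthogonal, because $\tr(A_a[S,X])=\tr([X,A_a]S)=0$, and likewise for
$B_b$ and $Y$. The maps $[X,\cdot\,]$ and $[Y,\cdot\,]$ are self-adjoint on $\mn$, so
\[
\|dG(S,a,b)\|_F^2=\langle S,LS\rangle+2|a|^2+2|b|^2,
\qquad LS:=[X,[X,S]]+[Y,[Y,S]].
\]
The operator $L$ is self-adjoint, preserves $\fu$, and vanishes on $\ft$. Hence it preserves
$\ft^\perp$, and
\begin{equation}
\label{eq:J}
J_G^2\ =\ 4^p\,\det(L|_{\ft^\perp}).
\end{equation}

Since $L$ is complex linear and $\mn=\fu\oplus i\fu$, the eigenvalues of $L$ on the real
space $\fu$ are the same, with multiplicity, as on the complex space $\mn$. To find them, let
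$P$ be one of $I,\sigma,\tau,\sigma\tau$. Then
\[
\sigma P\sigma=\eps P,\qquad \tau P\tau=\delta P,
\]
with $(\eps,\delta)=(1,1),\ (1,-1),\ (-1,1),\ (-1,-1)$ respectively. For $1\le j,k\le p$, let
$S=E_{jk}\otimes P$ be the matrix with $P$ in the $(j,k)$ block and zeros elsewhere. These
$4p^2$ matrices form a basis of $\mn$. We have
$[X,[X,S]]=X^2S-2XSX+SX^2=(x_j-\eps x_k)^2S$, and similarly for $Y$. Thus
\begin{equation}
\label{eq:eig}
L(E_{jk}\otimes P)\ =\ \big[(x_j-\eps x_k)^2+(y_j-\delta y_k)^2\big]\,E_{jk}\otimes P .
\end{equation}

For $j=k$, the four eigenvalues are $0$, $4y_j^2$, $4x_j^2$ and $4(x_j^2+y_j^2)$. Passing
from $\fu$ to $\ft^\perp$ removes these $p$ zeros, since $\dim\ft=p$. For $j<k$, the blocks
$(j,k)$ and $(k,j)$ each contribute the four bracketed factors in \eqref{eq:D}. So
$\det(L|_{\ft^\perp})=64^pD(x,y)^2$, and \eqref{eq:J} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
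By Lemma \ref{lem:gen}, Theorem \ref{thm:jac} and \eqref{eq:area}, every unitarily invariant
Borel function $\phi\ge0$ on $\an$ satisfies
\begin{equation}
\label{eq:int}
\int_{\an}\phi\,d\Hm\ =\ 16^p\vol(\un/\T^p)\int_\Omega\phi(A_x,B_y)\,D(x,y)\,dx\,dy .
\end{equation}
As $D>0$ on $\Omega$ and $\|(A_x,B_y)\|_F^2=2|x|^2+2|y|^2$, it follows that $\Hm$ is
non-zero on $\an$ and finite on its bounded subsets. So $\an$ has dimension $m$, and
$dZ=d\Hm$.

Now take $\phi$ to be $w(\|Z\|_F)$ times a non-negative Borel function of the skew spectrum.
Then \eqref{eq:int} says that the skew spectrum, listed with $x_1>\dots>x_p$, has density
\[
16^p\vol(\un/\T^p)\ w\Big(\sqrt{2|x|^2+2|y|^2}\Big)\,D(x,y)
\]
on $\Omega$. This expression is symmetric in the $p$ points $(x_j,y_j)$, and the $p!$
permuted copies of $\Omega$ partition $\R_+^{2p}$ up to a null set. Listing the points in
random order therefore gives \eqref{eq:rho}, with $C_n=16^p\vol(\un/\T^p)/p!$.
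\end{proof}

\section{Repulsion and mirror images}
\label{sec:mirror}

The eigenvalues in \eqref{eq:eig} are the squared distances from $(x_j,y_j)$ to the four
points $(\pm x_k,\pm y_k)$. So each point of the skew spectrum is repelled by the other
points, by their mirror images in the axes, and by its own mirror images. This lets us write
$D$ as a single Vandermonde product.

\begin{corollary}
Let $(x,y)\in\R_+^{2p}$, and let $\zeta_1,\dots,\zeta_{4p}$ be the complex numbers
$\pm x_j\pm iy_j$, for $1\le j\le p$. Then
\[
D(x,y)\ =\ 8^{-p}\prod_{1\le a<b\le 4p}|\zeta_a-\zeta_b|^{1/2}.
\]
\end{corollary}

\begin{proof}
The four points with index $j$ are the corners of a rectangle, whose sides and diagonals
have product $64\,x_j^2y_j^2(x_j^2+y_j^2)$. For $j<k$, each of the four corners of the
$j$th rectangle has the same list of squared distances to the corners of the $k$th, namely
the four bracketed factors in \eqref{eq:D}. So the product of these sixteen distances is the
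square of the product of those factors. Multiply over all indices and take the square root.
\end{proof}

\end{document}
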